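\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fit}{\mathsf{Fit}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2}}}}

\begin{document}

\title{Memory capacity of treelike sign committee machines under $k$ rounds of
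subquadratic communication -- matching lower and upper bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We consider the \emph{treelike committee machine} (TCM) with $n$ weights and an odd number $d$ of hidden \emph{sign} perceptrons, on standard normal data and in the limit $n\to\infty$. Random Duality Theory (RDT) bounds its memory capacity from above. The duality can be reversed, and then gives lower bounds, once the neurons agree on which of them will vote for which pattern. We determine how much can be stored when this agreement has to be reached in $k$ rounds. Each neuron sees only its own block of inputs, the neurons broadcast $o(n^2)$ bits in total, and local computation is unlimited. For $k=0$ the capacity per weight is exactly $4/(d+1)$. For every fixed $k\geq1$ it is
\[
(1+o(1))\,\frac{\kappa}{\ln^{(k)}\sqrt d}\quad\text{as }d\to\infty,
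\qquad
\kappa=\frac1\pi\Big(1+\frac{\pi+2\ln(1+\sqrt2)}{2\sqrt2}\Big)^2\approx2.379,
\]
where $\ln^{(k)}$ is the $k$-fold iterated logarithm. The lower bound is attained in polynomial time with $O(n\log n)$ bits. The upper bound holds for every protocol of the above type. We also show that, in this model, $\ln^*d+O(1)$ rounds are necessary and sufficient to store a fixed, sufficiently small number of patterns per weight.

\vspace*{0.2in}\noindent{\bf Index Terms: Treelike committee machines; Capacity; Random duality; Round elimination}.

\section{Introduction}

An upper bound on the memory capacity of a neural network says when suitable weights cannot exist. To construct such weights one must solve the \emph{credit assignment} problem, that is, decide which hidden neurons are responsible for each pattern. In a treelike network every hidden neuron has its own inputs, so a good decision requires the neurons to communicate. We show that the resulting capacity is governed by the number of rounds of communication, and we find its precise value for wide networks.

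\subsection{Model, training protocols, and relevant prior work}

We work with the architecture $A([n,d,1];\sign)$ of Stojnic \cite{Sto23a}. The $n$ inputs are split into $d$ blocks of size $\delta=n/d$. For $m$ patterns, neuron $j$ has a data block $X^{(j)}\in\mR^{m\times\delta}$ and a unit weight vector $z^{(j)}\in\mR^\delta$. The network outputs the majority of the $d$ signs. After multiplying each pattern by its label, we may assume that all labels equal $1$. For $Z=(z^{(1)},\dots,z^{(d)})$ we define the \emph{votes} and the \emph{margins}
\begin{equation}\label{eq:votes}
S_{ij}=\sign\big((X^{(j)}z^{(j)})_i\big),\qquad F_i(Z)=\frac1{\sqrt d}\sum_{j=1}^dS_{ij}.
\end{equation}
The entries of $X^{(j)}z^{(j)}$ are the \emph{fields} of neuron $j$. A zero field counts as a wrong vote, so $\sign(0)=-1$. The data are \emph{memorized} if $F_i(Z)>0$ for all $i$.

\head{Memory capacity:} Let $m=\lfloor\alpha n\rfloor$. The unrestricted capacity $c(d;\sign)$ is the supremum of the loads $\alpha$ at which memorizing weights exist with probability tending to one. The \emph{$k$-round capacity} $c_k(d)$ is the supremum of the loads at which some $k$-round protocol, as defined next, finds such weights with probability tending to one. Thus $c_0(d)\leq c_1(d)\leq\dots\leq c(d;\sign)$.

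\head{Structural (protocol related) assumptions:} \textbf{\emph{(i)}} In each of $k$ rounds, all neurons simultaneously broadcast bit strings of prescribed lengths. The string of neuron $j$ is a Borel function of $X^{(j)}$ and of the broadcasts of the earlier rounds. \textbf{\emph{(ii)}} At the end, neuron $j$ outputs $z^{(j)}$ as a Borel function of $X^{(j)}$ and the full transcript $\Pi$. \textbf{\emph{(iii)}} The transcript has $o(n^2)$ bits. A block has order $n^2$ entries, so this prevents the neurons from publishing their data. It still allows each of them to publish $o(n)$ field vectors at any fixed precision. \textbf{\emph{(iv)}} Random coins are allowed. In upper bounds we fix them to their best value.

\head{Technical (data related) assumptions:} \textbf{\emph{(i)}} The blocks have iid standard normal entries. The labels are independent of them and known to all neurons. \textbf{\emph{(ii)}} The odd number $d$, the number of rounds $k$, and the load $\alpha$ are fixed while $n\to\infty$. Constants in bounds such as $O(n\log n)$ or $e^{-\Omega(n)}$ may depend on them. Limits in $d$ are taken afterwards.

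\head{Relevant prior work:} A single perceptron has capacity $2$ \cite{Wen62}. For networks, three lines of work are relevant here.

\underline{\emph{Unrestricted capacity:}} Mitchison and Durbin \cite{MD89} proved $c(d;\sign)=O(\ln d)$. Stojnic \cite{Sto23a} used RDT to show that the replica symmetric values of \cite{BHS92,EKTVZ92} are upper bounds ($4.025$ for $d=3$). He then showed that these values grow like $\sqrt d$ and lowered them by a lifted variant of RDT ($3.43$ for $d=3$) \cite{Sto23b}. Further replica predictions are in \cite{MZ95}, and wide networks with other activations are treated in \cite{Sto24}. As noted in \cite{Sto23a}, strong random duality is unavailable for sign activations, so the method gives no lower bound.

\underline{\emph{Algorithms:}} Horner and Bethge \cite{HB97} gave heuristic estimates of the load at which a TCM can be trained in polynomial time. For one neuron, Montanari and Zhou \cite{MZ24} described field distributions that message passing can reach, and Huang, Sellke and Sun \cite{HSS26} characterized those that Lipschitz algorithms can reach. Our protocol starts with the algorithm of \cite{MZ24}. Its later stages follow an idea of Kim and Roche \cite{KR98} for the binary perceptron (see also \cite{ALS22}): fresh coordinates are spent on the patterns that lag behind. Its last stage uses the least action assignment \cite{MD89}, which also solves the random dual in \cite{Sto23a}.

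\underline{\emph{Communication:}} Learning with features split among parties is known as vertical federated learning. Lower bounds there include \cite{CLZ16}, for convex objectives and restricted messages, and \cite{ACC26}, for private linear regression. Round elimination goes back to \cite{Lin92,MNSW98}, and an iterated logarithm tradeoff is known for sparse set disjointness \cite{ST13}. Our elimination step uses a variant of the pinning lemma \cite{Mon08,RT12}, the linear estimator of one-bit compressed sensing \cite{PV13}, and Talagrand's transport inequality \cite{Tal96}. We know of no earlier result on how TCM capacity depends on the number of rounds.

\head{Our contributions:} Put $\ell_0(d)=\sqrt d$ and $\ell_k(d)=\ln\ell_{k-1}(d)$. \textbf{\emph{(i)}} For every fixed $k\geq1$ we prove that
\begin{equation}\label{eq:main}
\boxed{\ \lim_{d\to\infty}\ell_k(d)\,c_k(d)=\kappa\approx2.379.\ }
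\end{equation}
\textbf{\emph{(ii)}} The lower bound (Theorem \ref{thm:lower}) is a polynomial time protocol that memorizes every pattern. \textbf{\emph{(iii)}} The upper bound (Theorem \ref{thm:upper}) shows that unlimited computation and $o(n^2)$ bits do not improve the constant. Both theorems are uniform in $k$ and require only that $\ell_k(d)$ is large. \textbf{\emph{(iv)}} For every odd $d$ we show that $c_0(d)=4/(d+1)$ (Theorem \ref{thm:zero}). \textbf{\emph{(v)}} Any fixed load below an absolute constant $\alpha_*>0$ takes $\ln^*d+O(1)$ rounds (Corollary \ref{cor:star}). Here $\ln^*d$ is the number of logarithms needed to bring $d$ down to at most $1$. Table \ref{tab:tab1} summarizes the results.

Our lower bounds apply to $c(d;\sign)$ as well. Our upper bounds concern protocols only, and we do not determine $c(d;\sign)$. We make no attempt to optimize $\alpha_*$ or the size of $d$ needed in \eqref{eq:main}.

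\begin{table}[h]
\caption{Capacity per weight with $k$ rounds and $o(n^2)$ bits; $\sim$ refers to $d\to\infty$}
\label{tab:tab1}
\centering\medskip
\renewcommand{\arraystretch}{2}
\begin{tabular}{cccccc}
\hline\hline
Rounds $k$ & $0$ & $1$ & $2$ & $3$ & $\ln^*d$\\
\hline
$c_k(d)$ & $=\dfrac4{d+1}$ & $\sim\dfrac{2\kappa}{\ln d}$ & $\sim\dfrac{\kappa}{\ln\ln d}$ & $\sim\dfrac{\kappa}{\ln\ln\ln d}$ & $\geq\alpha_*$\\[4pt]
\hline\hline
\end{tabular}
\end{table}

\section{Technical analysis}

By \eqref{eq:votes}, the data are memorized exactly when there are sets $\cA_1,\dots,\cA_d\subseteq[m]$ that cover each pattern $(d+1)/2$ times and satisfy
\begin{equation}\label{eq:assign}
(X^{(j)}z^{(j)})_i>0\qquad\text{for all }j\text{ and all }i\in\cA_j.
\end{equation}
We call such a cover an \emph{assignment}. For a given assignment, \eqref{eq:assign} consists of $d$ separate linear programs.

Throughout, $g$ denotes a standard normal scalar or vector, and $\|\cdot\|$ is the Euclidean or the operator norm. We write
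\[
f_\rho(x)=\mE\sign(x+\rho g),\qquad \phi(x)=\mE(g-x)_+^2,\qquad \xi(q)=\frac2\pi\arcsin q .
\]
Recall that $\xi(q)$ is the covariance of the signs of two standard normals with correlation $q$. The point $q_0=1/\sqrt2$ solves $\xi'(q_0)=q_0\xi''(q_0)$. We set
\begin{equation}\label{eq:Estar}
E_*=\sqrt{q_0\xi'(q_0)}+\int_{q_0}^1\sqrt{\xi''(q)}\,dq
=\sqrt{\frac2\pi}\Big(1+\int_0^{\pi/4}\sqrt{\cot\theta}\,d\theta\Big)\approx2.181,
\qquad \kappa=\frac{E_*^2}2 .
\end{equation}
The last integral equals $\int_0^1 2(1+u^4)^{-1}du=(\pi+2\ln(1+\sqrt2))/(2\sqrt2)$.

The following informal picture explains \eqref{eq:main}. Working alone, the neurons can make the margins roughly normal with mean $E_*/\sqrt\alpha$ and variance $1$. This leaves a fraction $e^{-\kappa/\alpha}$ of errors. One round turns an error fraction of about $1/T$ into $e^{-T}$, and it removes all errors once $T$ exceeds about $\sqrt d$. Section \ref{sec:lower} achieves these rates, and Section \ref{sec:upper} shows that they are optimal.

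\subsection{Lower-bounding capacity via strong random duality}\label{sec:lower}

\begin{center}
\fbox{\begin{tabular}{ll}
1) \emph{Reversing the random dual} & 2) \emph{Training before any communication}\\
3) \emph{Correcting the deficits} & 4) \emph{Handling the row process}
\end{tabular}}
\end{center}

\step{1}{Reversing the random dual:} For a fixed assignment the problem is convex, and Gordon's comparison proves feasibility. This use of it is standard (see \cite{Sto13}, and \cite{CS20} for a criterion of the same form).

\begin{lemma}[Feasibility of a fixed assignment]\label{lem:lp}
Fix $h\in\mR^m$, $r>0$ and a nonempty $\cA\subseteq[m]$. Let $Y\in\mR^{m\times p}$ be standard normal, and suppose that $\sum_{i\in\cA}\phi(h_i/r)\leq p/2$. With probability at least $1-Ce^{-cp}$, for absolute constants $c,C>0$, there is a $w$ with $\|w\|\leq r$ and $(h+Yw)_i\geq\frac r4\sqrt{p/m}$ for all $i\in\cA$.
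\end{lemma}
\begin{proof}
By scaling, take $r=1$. Let $\lambda$ range over the nonnegative unit vectors supported on $\cA$. Gordon's inequality \cite{Gor88} gives, for independent standard normal $g$ and $g'$,
\[
\mE\min_\lambda\max_{\|w\|=1}\lambda^\top(Yw+h)
\geq\mE\min_\lambda\max_{\|w\|=1}\big(\lambda^\top(g+h)+w^\top g'\big)
\geq\sqrt{p-1}-\Big(\sum_{i\in\cA}\phi(h_i)\Big)^{1/2}.
\]
The min-max on the left is $1$-Lipschitz in $Y$, so it exceeds $\sqrt p/4$ with the stated probability. A probability vector has norm at least $m^{-1/2}$. The minimax theorem for the simplex and the unit ball now gives $w$.
\end{proof}

\step{2}{Training before any communication:} We use Corollary 3.1 of \cite{MZ24}, which after rescaling states the following. Let $B$ be a Brownian motion and $q\in[0,1]$. Let $G$ be a differentiable function with $\mE G(B_q)^2=q$ and $\mE G'(B_q)^2\leq1$. Let $(\psi_t)_{t\geq q}$ be progressively measurable with respect to $(B_t)_{t\geq q}$, with $\mE\psi_t^2\leq1$. For $\beta>0$ put
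\begin{equation}\label{eq:MZ}
U=B_1+\sqrt\beta\,\Xi,\qquad \Xi=G(B_q)+\int_q^1\psi_t\,dB_t .
\end{equation}
Then there is a polynomial time algorithm that maps a standard normal $Y\in\mR^{m\times p}$, with $p/m\to\beta$, to a unit vector $w$ such that the empirical law of the entries of $Yw$ converges weakly, in probability, to the law of $U$.

\begin{lemma}[Initial fields]\label{lem:init}
For every $\zeta>0$ there are $c,C>0$ and an admissible $\Xi$ such that, for all $0<\beta\leq c$ and $0\leq\rho\leq c$,
\[
\mE f_\rho(U)\geq(E_*-\zeta)\sqrt\beta .
\]
Moreover, $\mE U^4\leq C$, and $U$ has a density that is at most $C$ everywhere and at least $c$ on $[-1,1]$.
\end{lemma}
\begin{proof}
Let $u(t,x)=f_{\sqrt{1-t}}(x)$. For $t<1$, both $u(t,B_t)$ and $u_x(t,B_t)$ are martingales, and $\mE u(t,B_t)^2=\xi(t)$. It\^o's isometry therefore gives $\mE u_x(t,B_t)^2=\xi'(t)$ and $\mE u_{xx}(t,B_t)^2=\xi''(t)$. Take $q=q_0$, fix $q_1\in(q_0,1)$, and set
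\[
G(x)=\sqrt{q_0/\xi'(q_0)}\;u_x(q_0,x),\qquad
\psi_t=\frac{u_{xx}(t,B_t)}{\sqrt{\xi''(t)}}\,\one\{t\leq q_1\}.
\]
This choice is admissible because $q_0\xi''(q_0)=\xi'(q_0)$. Both $G$ and $\psi$ are bounded, and $U$ is the sum of $B_{q_1}+\sqrt\beta\,\Xi$ and an independent normal of variance $1-q_1$. This gives the moment and density bounds. With $s^2=1-q_1+\rho^2$, Taylor's formula gives, uniformly in $\rho$,
\[
\mE f_\rho(U)=\mE f_s(B_{q_1}+\sqrt\beta\,\Xi)=\sqrt\beta\,\mE\big[f_s'(B_{q_1})\Xi\big]+O(\beta).
\]
The last expectation is continuous in $\rho$. At $\rho=0$ we have $f_s'(B_{q_1})=u_x(q_0,B_{q_0})+\int_{q_0}^{q_1}u_{xx}(t,B_t)\,dB_t$, so it equals $\sqrt{q_0\xi'(q_0)}+\int_{q_0}^{q_1}\sqrt{\xi''}$. Take $q_1$ close to $1$ and then $c$ small.
\end{proof}

\step{3}{Correcting the deficits:} With $p$ unused coordinates, a neuron can add a prescribed vector of squared norm up to $p-1$ to its fields, at the price of fresh noise.

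\begin{lemma}[Hebbian step]\label{lem:hebb}
Fix $b\in\mR^m$ with $\|b\|^2\leq p-1$, and let $Y\in\mR^{m\times p}$ be standard normal. One can compute in polynomial time a unit vector $w$ such that $Yw=b+g+e$, where $g$ is standard normal and $\mE\|e\|^2$ is bounded by an absolute constant.
\end{lemma}
\begin{proof}
Write $Y=[y,Y']$, where $y$ is the first column. If $b=0$, take the first coordinate vector. Otherwise put $u=b/\|b\|$, $a=\|b\|/\sqrt{p-1}$, $w'=Y'^\top u/\|Y'^\top u\|$ and $w=(\sqrt{1-a^2},aw')$. The vector $Y'^\top u$ is independent of $(I-uu^\top)Y'$. Hence, on an enlarged probability space, $Y'w'=\|Y'^\top u\|u+(I-uu^\top)g'$ with $g'$ standard normal and independent of $y$. The claim holds with $g=\sqrt{1-a^2}\,y+ag'$ and $e=a(\|Y'^\top u\|-\sqrt{p-1}-u^\top g')u$.
\end{proof}

Fix $\eta\in(0,1)$ and $k\geq1$, and put $\zeta=\eta/20$. For the rest of Section \ref{sec:lower}, the constants $c,C,C_1>0$ depend only on $\eta$. Let $T_t=\ell_{k-t}(d)$ for $0\leq t\leq k$, so that $T_{t+1}=e^{T_t}$ and $T_k=\sqrt d$. We assume that $T_0$ is large in terms of $\eta$, and set
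\begin{gather*}
\alpha=\frac{(1-\eta)\kappa}{T_0},\qquad \tau=\frac1{\sqrt d},\qquad r=\frac{\tau}{\ln d},\qquad \omega=\tau\ln^2d,\qquad \theta_t=T_t^{-\zeta/4}\quad(1\leq t\leq k),\\
\rho_k=0,\qquad \rho_t=T_t^{-1-\zeta},\qquad r_t=\sqrt{\rho_t^2-\rho_{t+1}^2}\quad(1\leq t<k).
\end{gather*}
Suppose that a pattern has the fields $h^t=(h^t_1,\dots,h^t_d)$ at the start of round $t$. We define its \emph{forecast}, its \emph{deficit} and, for $t<k$, its \emph{corrections} by
\begin{equation}\label{eq:rule}
M_t=\frac1{\sqrt d}\sum_jf_{\rho_t}(h^t_j-\tau),\qquad
D_t=\min\{(\theta_t-M_t)_+,\ln d\},\qquad
b^t_j=\frac{C_1D_t}{\rho_t\sqrt d}\,\one\{|h^t_j-\tau|\leq\rho_t\}.
\end{equation}
Here $\rho_t^2$ is the variance of the noise that the remaining Hebbian steps will add. Only neurons whose vote is still undecided receive a correction.

\emph{The protocol.} Each neuron splits its columns into groups $0,\dots,k$ of sizes $p_0=\lfloor(1-2\zeta)\delta\rfloor$, $p_t=\lfloor\zeta2^{-t}\delta\rfloor$ for $1\leq t<k$, and $p_k=\lfloor\zeta\delta\rfloor$. All weights start at zero, and they are normalized only at the end.
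\begin{itemize}
\item Before round $1$, each neuron sets the weights of group $0$ by the algorithm for \eqref{eq:MZ}, with $\Xi$ from Lemma \ref{lem:init} and $\beta=(1-2\zeta)/(\alpha d)$. It passes its rows to the algorithm in a private, uniformly random order.
\item In every round, each neuron broadcasts its current fields, rounded to multiples of $1/n$ and clipped to $[-n,n]$.
\item After round $t<k$, neuron $j$ evaluates $b^t_j$ for each pattern and obtains a vector $b\in\mR^m$ (replaced by $0$ if $\|b\|^2>p_t-1$). It gives group $t$ the weights $r_tw$, with $w$ from Lemma \ref{lem:hebb}.
\item After round $k$, each pattern is assigned to the $(d+1)/2$ neurons with the largest broadcast fields. Each neuron then solves \eqref{eq:assign} for the weights of group $k$.
\end{itemize}

\step{4}{Handling the row process:} As we verify in Theorem \ref{thm:lower}, the fields of a typical pattern follow the \emph{row process}
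\begin{equation}\label{eq:row}
h^1_1,\dots,h^1_d\ \text{ iid copies of }U,\qquad h^{t+1}_j=h^t_j+r_t(g^t_j+b^t_j)\quad(1\leq t<k),
\end{equation}
where the $g^t_j$ are independent standard normals. Call $j$ \emph{selected} if $h^k_j$ is at least the median of $h^k$.

\begin{lemma}[The column groups are large enough]\label{lem:row}
For a suitable $C_1$ and large $T_0$, the row process satisfies
\begin{equation}\label{eq:budget}
\mE(b^t_j)^2\leq\frac{\zeta2^{-t}}{2\alpha d}\quad(1\leq t<k),\qquad
\mE\big[\phi(h^k_j/r)\one\{j\text{ is selected}\}\big]\leq\frac{\zeta}{4\alpha d}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde h^t_j=h^1_j+\sum_{s<t}r_sg^s_j$ be the fields without corrections, and let $\tilde M_t$ be their forecast. The $\tilde h^t_j$ are iid in $j$. Their density is at most $C$, and it is at least $c$ on $[-\frac12,\frac12]$. For large $T_0$ we have $k\leq\ln\ln d$, so the accumulated correction satisfies
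\begin{equation}\label{eq:small}
0\leq\sum_{s<k}r_sb^s_j\leq C_1k\tau\ln d\leq\omega .
\end{equation}
In particular $M_t\geq\tilde M_t$. For $t<k$ we have $\rho_t\geq\ln^{-2}d$, and hence $b^t_j\leq1$ and $\omega+\tau\leq\rho_t/2$. Since $\sum_{s<t}r_s^2+\rho_t^2=\rho_1^2$, all the $\tilde M_t$ have the same mean $\mu=\sqrt d\,\mE f_{\rho_1}(U-\tau)$. By Lemma \ref{lem:init},
\[
\mu\geq(E_*-\zeta)\sqrt{(1-2\zeta)/\alpha}-C .
\]
We have $(E_*-\zeta)^2\geq2\kappa(1-\zeta)$ and $(1-3\zeta)/(1-\eta)\geq1+14\zeta$. So $\mu>2$ and $(\mu-2)^2/2\geq(1+10\zeta)T_0$.

\smallskip\noindent\underline{\textbf{\emph{(i) The first deficit.}}} Let $M_1'$ be $M_1$ with its $j$-th term replaced by the mean of that term. Then $M_1'$ is independent of $h^1_j$, and $D_1\leq(2-M_1')_+$. Hoeffding's inequality gives $\mP(M_1'<2-x)\leq T_1^{-1-10\zeta}e^{-x^2/2}$ for $x\geq0$. Thus, for every interval $\mathcal I$,
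\begin{equation}\label{eq:first}
\mE\big[(D_1^2+\one\{D_1>0\})\one\{h^1_j\in\mathcal I\}\big]\leq C|\mathcal I|\,T_1^{-1-10\zeta}.
\end{equation}

\smallskip\noindent\underline{\textbf{\emph{(ii) The later deficits.}}} Let $1\leq t<k$ and $\chi(x)=\max_{|y|\leq\rho_t}(1-f_{\rho_t}(x+y)^2)$, so that $\int\chi\leq C\rho_t$. By Hoeffding's inequality, with probability at least $1-d^{-20}$,
\begin{equation}\label{eq:good}
\tilde M_t\geq1-\ln d,\qquad \#\{j:|\tilde h^t_j|\leq\rho_t/2\}\geq c\rho_td,\qquad \sum_j\chi(\tilde h^t_j)\leq C\rho_td .
\end{equation}
Condition on values of $h^1,g^1,\dots,g^{t-1}$ that satisfy \eqref{eq:good}. The first inequality gives $D_t=(\theta_t-M_t)_+$. By \eqref{eq:small}, each neuron counted in the second inequality has $|h^t_j-\tau|\leq\rho_t$. Also $\rho_t/2\leq r_t\leq\rho_t$, and $f_{\rho_t}'\geq c/\rho_t$ on $[-2\rho_t,2\rho_t]$. The conditional mean of $M_{t+1}$ is therefore
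\[
\frac1{\sqrt d}\sum_jf_{\rho_t}(h^t_j-\tau+r_tb^t_j)\geq M_t+cC_1D_t ,
\]
with $c$ independent of $C_1$. We take $C_1=1/c$, which makes this mean at least $\theta_t\geq2\theta_{t+1}$. The terms of $M_{t+1}$ are conditionally independent. By \eqref{eq:small} and the third inequality in \eqref{eq:good}, the conditional variance is at most $C\rho_t$. For $x\geq0$ and $y=x+\theta_t/2$, Bernstein's inequality bounds the conditional probability of $\{M_{t+1}<\theta_{t+1}-x\}$ by
\[
\exp\big(-cy\min\{y/\rho_t,\sqrt d\}\big)\leq\exp\big(-c'yT_t^{1+3\zeta/4}\big)\leq e^{-10T_t-x}=T_{t+1}^{-10}e^{-x}.
\]
When \eqref{eq:good} fails we use $D_{t+1}\leq\ln d$. Since $T_{t+1}\leq\sqrt d$, we obtain
\begin{equation}\label{eq:later}
\mE\big[D_{t+1}^2+\one\{D_{t+1}>0\}\big]\leq4T_{t+1}^{-10}.
\end{equation}
By \eqref{eq:rule}, \eqref{eq:first} and \eqref{eq:later}, $d\,\mE(b^t_j)^2$ is at most $CT_1^{-9\zeta}$ for $t=1$ and at most $CT_t^{-7}$ for $t\geq2$. As $T_t\geq2^tT_0$ and $\alpha\leq1$, the first part of \eqref{eq:budget} follows.

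\smallskip\noindent\underline{\textbf{\emph{(iii) The final assignment.}}} The function $\phi$ is decreasing and $\phi(x)\leq1+x^2$. We distinguish three cases.

If $h^k_j>\tau$, the cost $\phi(h^k_j/r)$ is at most $\phi(\ln d)\leq d^{-10}$.

If $j$ is selected and $h^k_j\in[-\omega,\tau]$, the cost is at most $1+\ln^6d$. The median is then at most $\tau$, so $M_k<0$ and $D_k>0$. For $k=1$ this case has probability at most $Cd^{-1-5\zeta}\ln^2d$, by \eqref{eq:first}. For $k\geq2$ it has probability at most $4d^{-5}$, by \eqref{eq:later}.

If $j$ is selected and $h^k_j<-\omega$, then a majority of the entries of $\tilde h^k$ lie below $-\omega$. Since $\mu\geq0$, each entry exceeds $\tau$ with probability at least $\frac12$. It therefore exceeds $-\omega$ with probability at least $\frac12+c\omega$. So this case has probability at most $e^{-c\ln^4d}$. By Cauchy--Schwarz and $\mE(h^k_j)^4\leq C$, it contributes at most $d^{-10}$.

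The total is at most $d^{-1-4\zeta}$, which proves the second part of \eqref{eq:budget}.
\end{proof}

\begin{theorem}[Memory capacity lower bound; $k\geq1$]\label{thm:lower}
For every $\eta\in(0,1)$ there is an $L_\eta$ with the following property. Let $d$ be odd, $k\geq1$, $\ell_k(d)\geq L_\eta$, and
\[
\alpha\leq(1-\eta)\,\kappa/\ell_k(d).
\]
Then a $k$-round protocol with $O(n\log n)$ bits and running time polynomial in $n$ memorizes standard normal data with probability tending to one.
\end{theorem}
\begin{proof}
The neurons can append privately generated normal rows, so we may assume $\alpha=(1-\eta)\kappa/\ell_k(d)$. Let $H^t\in\mR^{m\times d}$ hold the fields at the start of round $t$. With probability tending to one its entries are $O(\sqrt n)$, so no clipping occurs.

We claim that the empirical law of the rows of $H^t$ converges weakly, in probability, to the law of $h^t$. The columns of $H^1$ are independent, each has exchangeable entries, and each has the limiting empirical law of $U$. Hence any two rows are asymptotically independent copies of $h^1$, which gives the claim for $t=1$. Assume it for some $t<k$. The correction $b^t_j$ is a bounded, almost everywhere continuous function of the row, and $h^t$ has a density. So the vector $b$ of neuron $j$ satisfies $\|b\|^2/m\to\mE(b^t_j)^2$. By \eqref{eq:budget}, this limit is at most half of $\lim p_t/m$. Group $t$ is independent of everything used so far, so Lemma \ref{lem:hebb} applies conditionally, independently for each neuron. Its errors $e$ have vanishing mean square per row. The conditional law of large numbers now gives the claim for $t+1$.

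Next we show that
\begin{equation}\label{eq:cost}
\frac1m\sum_{i\in\cA_j}\phi(H^k_{ij}/r)\longrightarrow\mE\big[\phi(h^k_j/r)\one\{j\text{ is selected}\}\big]\quad\text{in probability}.
\end{equation}
The row $h^k$ almost surely has no ties, so only uniform integrability needs checking. An assigned field is at least the median of its row minus $2/n$. The corrections are nonnegative. Hence the negative part of that median is at most $|\nu_i|+\sum_{j,t}(|g^t_{ij}|+|e^t_{ij}|)$, where $\nu_i$ is the median of row $i$ of $H^1$, and $g^t_{ij},e^t_{ij}$ come from Lemma \ref{lem:hebb}. At least two entries of that row have magnitude at least $|\nu_i|$, so $\nu_i^4\leq\sum_{j\neq j'}(H^1_{ij})^2(H^1_{ij'})^2$. The right side has bounded expectation, because the columns are independent and, by exchangeability, $\mE(H^1_{ij})^2\leq\mE\|X^{(j)}\|^2/m=O(1)$. Since $\phi(x)\leq1+x_-^2$, this proves \eqref{eq:cost}.

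By \eqref{eq:budget}, the limit in \eqref{eq:cost} is at most a quarter of $\lim p_k/m$. Group $k$ has not been used, so Lemma \ref{lem:lp} applies conditionally and shows that \eqref{eq:assign} is feasible for every $j$. The solution has bounded norm and a slack bounded away from zero as $n\to\infty$. It can therefore be found by linear programming after rounding the coefficients to $O(\log n)$ bits.
\end{proof}

\subsection{Upper-bounding capacity via round elimination}\label{sec:upper}

\begin{center}
\fbox{\begin{tabular}{ll}
1) \emph{Decoupling the votes} & 2) \emph{Handling zero rounds}\\
3) \emph{Relating votes to weights} & 4) \emph{Eliminating the last round}
\end{tabular}}
\end{center}

In this section protocols are deterministic, $c,C>0$ are absolute constants, and $\beta=\delta/m$. The induction is carried out on the following relaxed form of memorization, at given $\alpha$ and $d$.
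\begin{quote}
$\Fit(k,K,\varepsilon)$: along some subsequence of values of $n$ there are $k$-round protocols such that, with probability $e^{-o(n)}$, at most $\varepsilon m$ patterns have $F_i<-K$.
\end{quote}

\step{1}{Decoupling the votes:} The set of data that produce a given transcript is a product of $d$ sets, one for each block. So the blocks, and hence the columns of $S$, are independent given $\Pi$. Conditioning on success destroys this independence. Revealing a few rows of $S$ restores it approximately within each row.

\begin{lemma}[Pinning]\label{lem:pin}
Consider a protocol and an event $\cE$ with $\mP(\cE)=e^{-a}$, where $a=o(n)$. Let $\mQ=\mP(\cdot\,|\,\cE)$. There is a deterministic set $J$ of $o(n)$ rows with the following property. Under $\mQ$ and given $\Pi^+=(\Pi,S_{J,:})$, the law of the row $S_{i,:}$ is at expected total variation distance $o(1)$ from the product of its marginals, uniformly in $i$.
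\end{lemma}
\begin{proof}
Let $\mathsf H$ denote entropy under $\mQ$, and put $\mathsf C(J)=\sum_j\mathsf H(S_{J,j}|\Pi)-\mathsf H(S_{J,:}|\Pi)$. This is the least expected relative entropy of the law of $S_{J,:}$ given $\Pi$ with respect to a law with independent columns. The conditional law under $\mP$ is such a law, so $\mathsf C(J)\leq\KL(\mQ\|\mP)=a$. By the chain rule, and since conditioning reduces entropy,
\[
\mathsf C(J\cup\{i\})-\mathsf C(J)\geq\sum_j\mathsf H(S_{ij}|\Pi,S_{J,:})-\mathsf H(S_{i,:}|\Pi,S_{J,:}).
\]
Start from $J=\emptyset$, and add a row $i$ whenever the right side exceeds $\sqrt{(a+1)/n}$. This stops after at most $\sqrt{(a+1)n}=o(n)$ steps. The right side is the expected relative entropy between the two laws in the statement, so Pinsker's inequality finishes the proof.
\end{proof}

Whenever we apply Lemma \ref{lem:pin}, we write
\[
\mu_{ij}=\mE_\mQ[S_{ij}|\Pi^+],\qquad \sigma^{(j)}=(\sign\mu_{ij})_{i\leq m},\qquad v_i=\frac1d\sum_j(1-\mu_{ij}^2).
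\]
Given $\Pi^+$, let $\tilde F_i$ be the margin formed from \emph{independent} votes with means $\mu_{ij}$. Its variance is $v_i$. In the $\mQ$-expectation of a fixed bounded function, $F_i$ and $\tilde F_i$ can be exchanged at a cost of $o(1)$.

We also use Kolmogorov's lower exponential bound \cite[Lemma 8.1]{LT91}. For each $\varepsilon>0$ there is a $C_\varepsilon$ such that any margin $\tilde F$ of $d$ independent votes, with mean $M$ and variance $v$, satisfies
\begin{equation}\label{eq:kolm}
\mP(\tilde F<M-x\sqrt v)\geq e^{-(1+\varepsilon)x^2/2}\qquad\text{whenever}\quad C_\varepsilon\leq x\leq\sqrt{vd}/C_\varepsilon .
\end{equation}

\step{2}{Handling zero rounds:} We begin with exact memorization, for which the answer is explicit at every width.

\begin{theorem}[Memory capacity; $k=0$]\label{thm:zero}
For standard normal data and every odd $d$, $c_0(d)=4/(d+1)$.
\end{theorem}
\begin{proof}
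By Wendel's theorem \cite{Wen62}, $N$ standard normal points in $\mR^\delta$ lie in a common open halfspace through the origin with probability $\mP(\mathrm{Bin}(N-1,\frac12)\leq\delta-1)$. A fixed cyclic assignment gives each neuron $(1+o(1))\alpha(d+1)\delta/2$ patterns. So \eqref{eq:assign} is feasible with probability tending to one if $\alpha<4/(d+1)$.

Now let $\alpha>4/(d+1)$, and suppose that the success event $\cE$ has probability $e^{-o(n)}$ along a subsequence. Apply Lemma \ref{lem:pin} and fix a small $\varepsilon>0$. Call the pair $(i,j)$ \emph{reliable} if $\mQ(S_{ij}=-1|\Pi^+)\leq\varepsilon$. If row $i$ has fewer than $(d+1)/2$ reliable pairs, then $\tilde F_i<0$ has probability at least $\varepsilon^d$. Since $F_i>0$ under $\mQ$, the expected fraction of such rows is $o(1)$. The expected number of wrong votes on reliable pairs is at most $\varepsilon dm$.

Hence, with $\mQ$-probability at least $\frac13$, some neuron has at least $(1-\varepsilon)\alpha(d+1)\delta/2$ reliable rows and errs on at most $2\varepsilon dm$ of them. The remaining rows lie in an open halfspace. There are at least $(2+\gamma)\delta$ of them, where $\gamma>0$ does not depend on $\varepsilon$ once $\varepsilon$ is small. As $\Pi^+$ takes $e^{o(n)}$ values, they form one of $e^{o(n)}\sum_{s\leq2\varepsilon dm}\binom ms$ deterministic sets. For small $\varepsilon$, Wendel's formula and a union bound show that this event has $\mP$-probability $e^{-\Omega(n)}$. This contradicts $\mP(\cE)=e^{-o(n)}$.
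\end{proof}

The induction will need the smallest error \emph{fraction} possible without communication. Consider one block $X$ and write $s(z)=\sign(Xz)$. Let $\Delta(\sigma,\sigma')$ be the fraction of entries in which two sign vectors differ. For $\beta\leq1$, with probability at least $1-e^{-\delta}$,
\begin{equation}\label{eq:tess}
\Delta(s(z),s(z'))\leq\|z-z'\|+C\beta\ln(e/\beta)\qquad\text{for all unit }z,z'.
\end{equation}
Indeed, a row separates $z$ from $z'$ with probability at most $\|z-z'\|/2$. These events cut out at most $\mathsf S=(2e/\beta)^{2\delta}$ subsets of any $2m$ points. By the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL05}, with the stated probability each empirical frequency is at most twice its mean plus $4(\ln(4\mathsf S)+\delta)/m$.

\begin{lemma}[Best correlation of one neuron]\label{lem:corr}
Let $\Psi=\max_{\|z\|=1}\frac1m\sum_is_i(z)$. For each $\varepsilon>0$, if $\beta$ tends to a sufficiently small positive limit, then $\mE\Psi\leq(1+\varepsilon)E_*\sqrt\beta$ for all large $\delta$.
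\end{lemma}
\begin{proof}
Let $\cN$ be a $\beta$-net of the unit sphere with $\ln|\cN|\leq\delta\ln(3/\beta)$. By \eqref{eq:tess}, restricting $z$ to $\cN$ changes $\mE\Psi$ by $O(\beta\ln(e/\beta))$. We now use Lindeberg's method, as in \cite{Cha05}. Put $b=\beta^{1/3}$ and $\Phi(H)=b^{-1}\ln\sum_{z\in\cN}e^{bH(z)}$. For $t\in[0,1]$, the third derivative of $\Phi(H+tY)$ in $t$ is $b^2$ times a third central moment of $Y$. By Jensen's inequality its magnitude is at most $8b^2\langle|Y|^3e^{|Y|}\rangle\langle e^{|Y|}\rangle$, where $\langle\cdot\rangle$ averages over $\cN$ with weights proportional to $e^{bH}$. This has expectation at most $Cb^2$ if $Y$ is independent of $H$ and each $Y(z)$ is a sign or a standard normal.

Replace the $m$ processes $s_i(\cdot)$, one at a time, by independent copies of the centered Gaussian process $\mathcal G$ with the same covariance $\xi(z^\top z')$. The Taylor terms of orders one and two agree in expectation. Since $\Phi$ is within $b^{-1}\ln|\cN|$ of the maximum, we get
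\[
\mE\Psi\leq\sqrt\beta\,\delta^{-1/2}\,\mE\sup_z\mathcal G(z)+C\beta^{2/3}\ln(3/\beta).
\]

It remains to show that $\limsup\delta^{-1/2}\mE\sup\mathcal G\leq E_*$. Let $\xi_R$ be the Taylor polynomial of $\xi$ of degree $R$. The Taylor coefficients are nonnegative, so $\mathcal G=\mathcal G_1+\mathcal G_2$, with independent parts of covariances $\xi_R$ and $\xi-\xi_R$. The squared canonical distance of $\mathcal G_2$ is at most $\min\{2\|z-z'\|,4(1-\xi_R(1))\}$. By Dudley's bound, $\delta^{-1/2}\mE\sup\mathcal G_2\to0$ as $R\to\infty$, uniformly in $\delta$.

The process $\mathcal G_1$ is a spherical mixed $p$-spin model. By rotation invariance, its linear term acts as an external field of squared strength $\xi'(0)$. The ground state formula of Chen and Sen \cite[Theorem 1]{CS17} states that
\[
\lim_{\delta\to\infty}\frac{\mE\sup\mathcal G_1}{\sqrt\delta}
=\min_\varphi\frac12\Big(\xi'(0)\varphi(0)+\int_0^1\Big(\xi_R''\varphi+\frac1\varphi\Big)\Big),
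\]
where $\varphi$ ranges over the continuous, positive, nonincreasing, concave functions on $[0,1]$. Let $\varphi_*(q)=\xi''(\max\{q,q_0\})^{-1/2}$. It is nonincreasing. It is concave because the second derivative of $(\xi'')^{-1/2}$ has the sign of $1-2q^2$. Insert $\varphi_*+\gamma$, let $\gamma\downarrow0$, and use $\xi_R''\leq\xi''$. The resulting bound is
$\frac12\big(\xi'(q_0)\varphi_*(0)+q_0/\varphi_*(0)\big)+\int_{q_0}^1\sqrt{\xi''}=E_*$.
\end{proof}

\begin{lemma}[Error fraction without communication]\label{lem:base}
For each $\varepsilon>0$ there is an $\alpha_0>0$ such that, if $1/\ln d\leq\alpha\leq\alpha_0$ and $\Fit(0,1,e^{-T})$ holds, then $T\leq(1+\varepsilon)\kappa/\alpha$.
\end{lemma}
\begin{proof}
Fix a small $\gamma>0$, and apply Lemma \ref{lem:pin} to the event in the definition of $\Fit$. For a fixed sign vector $\sigma$, the variable $\max_z\sigma^\top s(z)/m$ has the law of $\Psi$. (Zero fields do not affect this, since the rows are in general position.) By the bounded differences inequality, it exceeds $\mE\Psi+x$ with probability at most $e^{-mx^2/2}$. The vector $\sigma^{(j)}$ takes $e^{o(n)}$ values, and $\mQ\leq e^{o(n)}\mP$. A union bound and Lemma \ref{lem:corr} therefore give, for large $n$,
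\[
\mE_\mQ\frac1m\sum_i|\mu_{ij}|=\mE_\mQ\frac1m(\sigma^{(j)})^\top S_{:,j}\leq\mE\Psi+o(1)\leq\frac{(1+\gamma)E_*}{\sqrt{\alpha d}} .
\]
Put $M_*=(1+\gamma)^2E_*/\sqrt\alpha$. By Markov's inequality, $d^{-1/2}\sum_j|\mu_{ij}|\leq M_*$ with probability at least $\gamma/2$ over $\Pi^+$ and a uniform $i$. In that case $\tilde F_i$ has mean at most $M_*$ and variance at least $1-M_*/\sqrt d$. For small $\alpha_0$, both $M_*$ and $d$ are large, and $M_*\leq C\sqrt{\ln d}$. So \eqref{eq:kolm} applies with $\gamma$ in place of $\varepsilon$ and $x=(1+\gamma)M_*$, and its event implies $\tilde F_i<-1$. Averaging over $\Pi^+$ and $i$, and letting $n\to\infty$, we get
\[
e^{-T}\geq\frac\gamma2\exp\big(-(1+\gamma)^7\kappa/\alpha\big).
\]
Choose $\gamma$ small and then $\alpha_0$ small.
\end{proof}

\step{3}{Relating votes to weights:} In Lemmas \ref{lem:geo} and \ref{lem:elim} we assume that $T$ exceeds a large absolute constant and that
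\begin{equation}\label{eq:range}
T\leq\sqrt d,\qquad 1/\ln T\leq\alpha\leq1 .
\end{equation}
We write $x\lesssim y$ if $x\leq(\ln T)^Cy$ for all large $n$. It is essential that the hidden factor involves $\ln T$ and not $\ln d$. Under \eqref{eq:range} we have $\beta\lesssim1/d$, and $d^{-1/2}\ln^sd\lesssim1/T$ for each fixed $s$. Let $\dist(Z,Z')=\frac1d\sum_j\|z^{(j)}-z'^{(j)}\|$.

\begin{lemma}[Uniform estimates]\label{lem:geo}
Under \eqref{eq:range}, with probability $1-e^{-\Omega(n)}$, the following hold for every block $X$, all unit $z$, all $\sigma\in\{\pm1\}^m$, and all $Z,Z'$:
\begin{align}
\big\|z-\sqrt{\pi/2}\,X^\top\sigma/m\big\|&\lesssim\Delta(\sigma,s(z))+1/T,\label{eq:G1}\\
\tfrac1m\#\{i:|F_i(Z)-F_i(Z')|>1/\ln T\}&\lesssim\dist(Z,Z')+1/T,\label{eq:G2}\\
\tfrac1m\textstyle\sum_i\min\{F_i(Z)^2,T\}&\lesssim1.\label{eq:G3}
\end{align}
\end{lemma}
\begin{proof}
Each estimate below fails with probability $e^{-\Omega(n)}$, and their number does not depend on $n$. For $1\leq l\leq L=\lceil\log_2d\rceil$, let $\cN_l$ be a $2^{-l}$-net of the unit sphere with $|\cN_l|\leq e^{2l\delta}$.

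\smallskip\noindent\underline{\textbf{\emph{(i) Proof of \eqref{eq:G1}.}}} Gaussian concentration and a union bound give $\|X_{J,:}\|\leq C(\sqrt\delta+\sqrt{|J|\ln(em/|J|)})$ for all nonempty row sets $J$. So any two sign vectors with $\Delta(\sigma,\sigma')=\Delta$ satisfy
\begin{equation}\label{eq:flip}
\|X^\top(\sigma-\sigma')\|/m\leq C\big(\sqrt\beta+\Delta\sqrt{\ln(e/\Delta)}\big)\lesssim\Delta+1/T .
\end{equation}
For a fixed unit $z'$, the vector $X^\top s(z')/m$ is an average of $m$ iid subgaussian vectors with mean $\sqrt{2/\pi}\,z'$. By a union bound over $\cN_L$ and a $\frac12$-net of directions, its distance from this mean is at most $C\sqrt{\beta\ln d}\lesssim1/T$ for all $z'\in\cN_L$. Given $z$, take the nearest $z'\in\cN_L$. By \eqref{eq:tess}, $\Delta(s(z),s(z'))\lesssim1/T$. Now apply \eqref{eq:flip} with $\sigma'=s(z')$.

\smallskip\noindent\underline{\textbf{\emph{(ii) Proof of \eqref{eq:G2}.}}} For $l<L$, call a pair $Z_1,Z_2\in(\cN_l\cup\cN_{l+1})^d$ with $\dist(Z_1,Z_2)\leq3\cdot2^{-l}$ a \emph{link of level $l$}. There are at most $e^{Cln}$ of them. For a fixed link, $F_i(Z_1)-F_i(Z_2)$ is a sum of independent centered terms bounded by $2/\sqrt d$, with total variance at most $C2^{-l}$. Call row $i$ \emph{bad} for the link if this difference exceeds $\vartheta_l=1/(10l^2\ln T)$ in magnitude. By Bernstein's inequality, a row is bad with probability at most $2e^{-\gamma_l}$, where $\gamma_l=c\min\{\vartheta_l^22^l,\vartheta_l\sqrt d\}$. The rows are independent, so the number $N$ of bad rows satisfies $\mE e^{\gamma_lN}\leq3^m$. By a union bound, every link of level $l$ has
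\[
\frac Nm\leq\frac{Cl}{\alpha\gamma_l}\lesssim l^52^{-l}+l^3d^{-1/2}.
\]
Let $x=\dist(Z,Z')+1/T$. We may assume $x\leq\frac12$. Choose $l_0$ with $2^{-l_0-1}<x\leq2^{-l_0}$, so that $1\leq l_0\leq\log_2T<L$. Let $Z_l$ and $Z_l'$ be the nearest points to $Z$ and $Z'$ in $\cN_l^d$. Consecutive members of $Z_L,\dots,Z_{l_0},Z'_{l_0},\dots,Z'_L$ form links, at most three at each level $l\geq l_0$. Their thresholds sum to at most $1/(2\ln T)$. The fraction of rows that are bad for one of them is $\lesssim l_0^52^{-l_0}+L^4d^{-1/2}\lesssim x$. Finally, \eqref{eq:tess} gives
\[
\frac1m\sum_i|F_i(Z)-F_i(Z_L)|\leq2\sqrt d\,\big(1/d+C\beta\ln d\big)\lesssim1/T .
\]
So this difference exceeds $1/(4\ln T)$ on a fraction $\lesssim1/T$ of the rows. The same holds for $Z'$.

\smallskip\noindent\underline{\textbf{\emph{(iii) Proof of \eqref{eq:G3}.}}} For fixed $Z$ we have $\mE e^{F_i(Z)^2/4}\leq\sqrt2$. With $l=\lceil\log_2T\rceil$, a union bound gives $\frac1m\sum_iF_i(Z)^2\leq Cl/\alpha\lesssim1$ for all $Z\in\cN_l^d$. For general $Z$, \eqref{eq:G2} shows that $|F_i(Z)-F_i(Z_l)|\leq1$ outside a fraction $\lesssim1/T$ of the rows. Each exceptional row contributes at most $T$.
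\end{proof}

\step{4}{Eliminating the last round:} The idea is as follows. Nearly independent votes can produce very few errors only if they are almost determined by $\Pi^+$. By \eqref{eq:G1}, the weights of neuron $j$ are then close to a multiple of $(X^{(j)})^\top\sigma^{(j)}$. A neuron that has revealed $o(n^2)$ bits can correlate its block with $\sigma^{(j)}$ in only $o(n)$ directions, and it knows these directions before it hears the last round. It can therefore guess its final weights.

\begin{lemma}[Round elimination]\label{lem:elim}
There is an absolute constant $C_0$ such that, for $T\geq C_0$ satisfying \eqref{eq:range}, $k\geq1$ and $0\leq K\leq1$,
\[
\Fit\big(k,K,e^{-T}\big)\quad\Longrightarrow\quad\Fit\Big(k-1,\;K+\frac1{\ln T},\;\frac{(\ln T)^{C_0}}T\Big).
\]
\end{lemma}
\begin{proof}
Let $\cE$ be the intersection of the event in $\Fit(k,K,e^{-T})$ with the event of Lemma \ref{lem:geo}. Then $\mP(\cE)=e^{-a}$ with $a=o(n)$. Apply Lemma \ref{lem:pin}.

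\smallskip\noindent\underline{\textbf{\emph{(i) The votes are predictable.}}} We claim that any margin $\tilde F$ of independent votes, with mean $M$ and variance $v$, satisfies
\begin{equation}\label{eq:var}
v\leq\frac CT\big(1+\mE\min\{\tilde F^2,T\}\big)+e^{T/2}\,\mP(\tilde F<-K).
\end{equation}
Since $v\leq1$, we may assume that $vT\geq C$ and $\mP(\tilde F<-K)<e^{-T/2}$. Then $vd\geq vT^2\geq CT$, so \eqref{eq:kolm} applies with $\varepsilon=1$ and $x=\sqrt{T/2}$. It forces $M\geq\sqrt{vT/2}-K$. By Chebyshev's inequality, $\tilde F\geq M-2\geq\sqrt{vT}/2$ with probability at least $\frac34$. Hence $\mE\min\{\tilde F^2,T\}\geq3vT/16$, which proves \eqref{eq:var}.

Apply \eqref{eq:var} to $\tilde F_i$, average over $i$ and $\Pi^+$, and replace $\tilde F_i$ by $F_i$. By \eqref{eq:G3} and the definition of $\cE$, we get $\mE_\mQ\frac1m\sum_iv_i\lesssim1/T$. Put $\Delta_j=\Delta(\sigma^{(j)},S_{:,j})$. Given $\Pi^+$, the vote $S_{ij}$ differs from $\sigma^{(j)}_i$ with probability $(1-|\mu_{ij}|)/2\leq1-\mu_{ij}^2$. Therefore
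\begin{equation}\label{eq:pred}
\mE_\mQ\frac1d\sum_j\Delta_j\lesssim\frac1T .
\end{equation}

\smallskip\noindent\underline{\textbf{\emph{(ii) The weights lie near a small subspace that is known earlier.}}} Fix $j$, and write $X=X^{(j)}$ and $\sigma=\sigma^{(j)}$. Let $\Gamma$ consist of the first $k-1$ rounds and of the message of neuron $j$ in round $k$. Neuron $j$ knows $\Gamma$ after $k-1$ rounds. In the product set of data that produce a given transcript, the $j$-th factor depends only on $\Gamma$. So under $\mP$ the law of $X$ given $\Pi$ depends only on $\Gamma$. Let $\mathsf I$ denote mutual information under $\mQ$. Its variational characterization gives
\[
\mathsf I(X;\Pi\,|\,\Gamma)\leq\mE_\mQ\KL\big(\mQ_{X|\Pi}\,\|\,\mP_{X|\Pi}\big)\leq a,
\qquad\text{and so}\qquad
\mathsf I(X;\Pi^+|\,\Gamma)\leq a+d|J|\ln2=o(n).
\]
Because the transcript is short, we also have
\[
\mE_\mQ\KL(\mQ_{X|\Gamma}\|\mP_X)=\mathsf I(X;\Gamma)+\KL(\mQ_X\|\mP_X)=o(n^2).
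\]
Talagrand's inequality \cite{Tal96} bounds the squared $2$-Wasserstein distance from the standard normal law by twice the relative entropy. The laws $\mQ_{X|\Gamma}$ have densities, so by Brenier's theorem \cite{Bre91} the optimal couplings are given by maps. We obtain a decomposition
\[
X=\bar X+\Theta,\qquad \mE_\mQ\|\Theta\|_F^2=o(n^2),
\]
in which $\bar X$ and $\Theta$ are Borel functions of $(X,\Gamma)$, and under $\mQ$ the matrix $\bar X$ is standard normal and independent of $\Gamma$. (We put $\Theta=0$ for values of $\Gamma$ of $\mQ$-probability zero.) Consequently
\[
\mathsf I(\bar X;\sigma)\leq\mathsf I(\bar X;\Pi^+)=\mathsf I(\bar X;\Pi^+|\,\Gamma)\leq\mathsf I(X;\Pi^+|\,\Gamma)=o(n).
\]
If $\bar X$ and $\sigma$ were independent, $\|\bar X^\top\sigma\|^2/m$ would be a $\chi^2$ variable with $\delta$ degrees of freedom. The Donsker--Varadhan inequality thus gives
\begin{equation}\label{eq:DV}
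\mE_\mQ\frac{\|\bar X^\top\sigma\|^2}{4m}\leq o(n)+\frac\delta2\ln2,
\qquad\text{and so}\qquad
\mE_\mQ\frac{\|\bar X^\top\sigma\|}m\leq\sqrt{2\beta}\lesssim\frac1T .
\end{equation}
Choose a positive integer $p=o(n)$, the same for all $j$, with $\mE_\mQ\|\Theta\|_F^2=o(np)$. Let $V_j\in\mR^{\delta\times p}$ hold the top $p$ right singular vectors of $\Theta$, chosen measurably. The remaining singular values are at most $\|\Theta\|_F/\sqrt p$. Hence $\Theta^\top\sigma/m$ lies within $\|\Theta\|_F/\sqrt{mp}$ of the range of $V_j$, and this distance has $\mQ$-expectation $o(1)$. Together with \eqref{eq:G1} and \eqref{eq:DV}, this gives
\begin{equation}\label{eq:sub}
\mE_\mQ\big\|(I-V_jV_j^\top)z^{(j)}\big\|\lesssim\mE_\mQ\Delta_j+1/T .
\end{equation}

\smallskip\noindent\underline{\textbf{\emph{(iii) Guessing the coordinates.}}} Let $\cN$ be a $1/T$-net of the unit sphere of $\mR^p$ with $|\cN|\leq(3T)^p$. A unit vector within distance $x$ of a nonzero subspace is within $2x$ of a unit vector of that subspace. By \eqref{eq:pred}, \eqref{eq:sub} and Markov's inequality, with $\mQ$-probability at least $\frac12$ there are $u_1,\dots,u_d\in\cN$ such that
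\[
Z'=(V_1u_1,\dots,V_du_d)\qquad\text{satisfies}\qquad\dist(Z,Z')\lesssim1/T .
\]
So for some fixed tuple $(u_1,\dots,u_d)$, this bound and $\cE$ hold together with $\mP$-probability at least $\frac12e^{-a}(3T)^{-pd}=e^{-o(n)}$. The new protocol runs the first $k-1$ rounds, after which neuron $j$ computes $V_j$ and outputs $V_ju_j$. On the event just described, \eqref{eq:G2} shows that the fraction of rows with $F_i(Z')<-K-1/\ln T$ is $\lesssim e^{-T}+1/T\lesssim1/T$.
\end{proof}

\begin{theorem}[Memory capacity upper bound; $k\geq1$]\label{thm:upper}
For every $\eta\in(0,1)$ there is an $L_\eta$ with the following property. Let $d$ be odd, $k\geq1$, $\ell_k(d)\geq L_\eta$, and
\[
\alpha\geq(1+\eta)\,\kappa/\ell_k(d).
\]
Then every $k$-round protocol with $o(n^2)$ bits memorizes standard normal data with probability $e^{-\Omega(n)}$.
\end{theorem}
\begin{proof}
Write $\ell_t=\ell_t(d)$. By appending private rows, a protocol for a larger load yields one for a smaller load that succeeds at least as often. So we may assume $\alpha=(1+\eta)\kappa/\ell_k$. Suppose that the conclusion fails. Then the success probability is $e^{-o(n)}$ along a subsequence, and $\Fit(k,0,e^{-\sqrt d})$ holds.

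Let $\varepsilon=\eta/4$, $R_0=\sqrt d$ and $R_{t+1}=\ln R_t-C_0\ln\ln R_t$. For large $L_\eta$ we have $(1-\varepsilon)\ell_t\leq R_t\leq\ell_t$ for all $t\leq k$. Indeed, these bounds for $t$ give $\ell_{t+1}-1-C_0\ln\ell_{t+1}\leq R_{t+1}\leq\ell_{t+1}$. For $t<k$ it follows that $\ln R_t\geq\ell_{t+1}/2\geq1/\alpha$, so $T=R_t$ satisfies \eqref{eq:range}. Since $\ell_t\geq2\ell_{t+1}$, we also have $\sum_{t<k}1/\ln R_t\leq4/\ell_k\leq1$.

Now apply Lemma \ref{lem:elim} with $T=R_0,\dots,R_{k-1}$ in turn. As $(\ln R_t)^{C_0}/R_t=e^{-R_{t+1}}$, we arrive at $\Fit(0,1,e^{-R_k})$. Lemma \ref{lem:base} then gives
\[
(1-\varepsilon)\ell_k\leq R_k\leq\frac{(1+\varepsilon)\kappa}\alpha=\frac{1+\varepsilon}{1+\eta}\,\ell_k ,
\]
which is false for $\varepsilon=\eta/4$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:upper} prove \eqref{eq:main}. Since $L_\eta$ does not depend on $k$, they also determine the number of rounds needed at a small constant load.

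\begin{corollary}[Rounds needed at constant load]\label{cor:star}
There is an absolute constant $\alpha_*>0$ such that the following holds for standard normal data. For every odd $d$, load $\alpha_*$ is achieved in polynomial time with $O(n\log n)$ bits and at most $\ln^*d$ rounds. Conversely, a protocol with $o(n^2)$ bits that achieves a load $\alpha>0$ needs at least $\ln^*d-C_\alpha$ rounds, where $C_\alpha$ depends only on $\alpha$.
\end{corollary}
\begin{proof}
Let $L\geq2$ be valid in both theorems for $\eta=\frac12$. If $\ell_1(d)\geq L$, take the largest $k$ with $\ell_k(d)\geq L$. Then $k\leq\ln^*d$ and $\ell_k(d)<e^L$, so Theorem \ref{thm:lower} gives the load $\kappa e^{-L}/2$. For the finitely many remaining $d$, the cyclic assignment and Lemma \ref{lem:lp} with $h=0$ give the load $1/(d+1)$ without communication. Conversely, Theorem \ref{thm:upper} excludes $k$ or fewer rounds whenever $k\geq1$ and $\ell_k(d)\geq\max\{L,2\kappa/\alpha\}$. This holds for all $1\leq k\leq\ln^*d-C_\alpha$.
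\end{proof}

\section{Conclusion}

The random dual of \cite{Sto23a} cannot be reversed directly, because the choice of an assignment is not convex. We studied how far the reversal goes when the assignment is produced by $k$ rounds of subquadratic communication. On standard normal data the answer is $4/(d+1)$ patterns per weight for $k=0$, and $(1+o(1))\kappa/\ln^{(k)}\sqrt d$ for fixed $k\geq1$ and $d\to\infty$. The constant $\kappa$ comes from what a neuron can do alone, and each round adds one logarithm. In particular, no bounded number of rounds reaches a constant fraction of the unrestricted capacity as $d$ grows.

Several questions remain. We do not know $c_1(d)$ for any fixed $d\geq3$. We also do not know whether $\sup_kc_k(d)$ equals $c(d;\sign)$; a gap would mean that attaining the full capacity in a number of rounds independent of $n$ requires quadratic communication. Finally, our elimination step uses the independence of the blocks. Overlapping receptive fields would require a different argument.

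\end{document}
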